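# Host Profit Maximization: The Optimal Revenue Coefficient and a Merchant-Independent Guarantee for Lotteries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network host that serves $k$ competing merchants collects their payments and pays for the seed users. For this problem under the Dynamic State Switching model, Chang et al. state the profit guarantee $R^o-C^o-kC^o\ln(R^o/C^o)$, where $R^o$ and $C^o$ are the revenue and cost of an optimal allocation. We show that this guarantee fails, and we determine how $k$ enters. Assume that the ratio $\rho$ of the bonus rate to the penalty rate is at most 1, and let $\kappa=\rho+(1-\rho)/k$.

For fixed allocations we obtain profit $\kappa R^o-C^o-C^o\ln(\kappa R^o/C^o)$ whenever $\kappa R^o\ge C^o$. For $k\ge2$, no continuous, scale-invariant guarantee above $\max\{0,\kappa R^o-C^o\}$ is achievable in polynomial time unless **P** = **NP**. With no bonus and equal prices, we match this limit.

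If the host may use a lottery, with payments based on expected adoptions, the dependence on $k$ disappears: we obtain at least $R^o-C^o-C^o\ln(R^o/C^o)$. For constant $k$, a fixed allocation meets this bound up to an additive term that measures the effect of reassigning one seed. All algorithms run in polynomial time, with an arbitrarily small approximation error in the bounds.

## 1 INTRODUCTION

Influence maximization [12] asks which users of a social network should be recruited so that a product spreads widely. The network usually belongs to a host, which sells campaigns to several merchants at once. Chang et al. [6] formalized the host's task as *host profit maximization*. Each merchant names a target and a budget, pays less for a shortfall, and pays a bonus for a surplus. Products compete under the Dynamic State Switching (DSS) model, in which users follow their friends and may later change their minds.

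**The Existing Guarantee.** Let $R^o$ and $C^o$ be the revenue and cost of an optimal allocation of seeds to $k$ merchants. The main theorem of [6] (Theorem 4 of the extended version) states that the Fill-Greedy algorithm returns an allocation $\mathbb S$ with profit

$$P(\mathbb S)\ \ge\ R^o-C^o-k\,C^o\ln\frac{R^o}{C^o}.\tag{1}$$

Its sampling version loses a further $\epsilon R^o$. For $k=1$, this is the bound of ROI-Greedy [11]. We know of no later guarantee for the problem, and the natural goal is to remove the factor $k$.

**Fixed Allocations and Lotteries.** When seeds are cheap, (1) promises almost optimal revenue. The host must then divide the adopters among the merchants in almost optimal proportions. We prove that this is **NP**-hard under DSS. Hence, in general, neither (1) nor any strengthening of it can be achieved for fixed allocations in polynomial time, unless **P** = **NP**.

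The difficulty vanishes if the host may draw the allocation from a lottery and bill each merchant for its expected adoptions. This changes the contract, so we keep the two settings separate.

**Theoretical Analyses and Solutions.** We assume that the bonus rate $\gamma_r$ is at most the penalty rate $\gamma_p$; Remark 1 treats the other case. Put

$$\rho=\frac{\gamma_r}{\gamma_p},\qquad \kappa=\rho+\frac{1-\rho}{k},\qquad \Gamma(R,C)=\max_{t\ge0}\big\{(1-e^{-t})R-tC\big\}.$$

Thus $\Gamma(R,C)=R-C-C\ln(R/C)$ for $R\ge C>0$, and $\Gamma(R,C)=0$ for $R\le C$. Our algorithms use only the fact that the total number of adopters does not depend on how the seeds are divided. Our lower bound shows that this fact already gives the best revenue coefficient for fixed allocations.

**Contributions and Roadmap.** The bounds below omit arbitrarily small approximation errors.

- We give a counterexample to (1). For $k\ge 2$, we show that beating $\max\{0,\kappa R^o-C^o\}$ with a fixed allocation is **NP**-hard, even on acyclic graphs with identical merchants (§ 2.3).
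- We compute a fixed allocation with profit $\Gamma(\kappa R^o,C^o)$, so $\kappa$ is the optimal coefficient of $R^o$. With no bonus, the logarithmic loss can be *divided* by $k$. With equal prices as well, it disappears and the hardness bound is met (§ 3.1).
- We compute a lottery with profit at least $\Gamma(R^o,C^o)$, which is (1) without the factor $k$. It also competes with every other lottery (§ 3.2), and its sample size does not depend on $k$ (§ 3.3).
- For constant $k$, we compute a fixed allocation with profit $\Gamma(R^o,C^o)-(k-1)b_{\max}\Delta$. Here $b_{\max}$ is the highest price per adoption, and $\Delta$ bounds the adoptions moved by reassigning one seed (§ 4).
- We compare the bounds (§ 5), discuss related work (§ 6), and conclude (§ 7).

## 2 PRELIMINARIES

The host owns a directed graph $G=(V,E)$ with $n$ users and $m$ edges. The edge weights satisfy $w_{u,v}\ge0$ and $\sum_u w_{u,v}\le1$. User $v$ has cost $c(v)>0$, and $c(S)=\sum_{v\in S}c(v)$. Merchant $i\in[k]$ has a target $I_i>0$ and a budget $B_i>0$. A *(fixed) allocation* is a tuple $\mathbb S=(S_1,\dots,S_k)$ of disjoint seed sets.

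### 2.1 The DSS Propagation Model

We recall the model of [6]. Each user draws an independent threshold uniformly from $(0,1]$. The users in $S_i$ are active from time 0 and always hold product $i$. The other users follow three rules in synchronous steps.

**(1) Activation phase.** A user becomes active once the total weight of her active in-neighbors reaches her threshold.

**(2) Adoption phase.** At that moment she takes the product with the largest total weight among those in-neighbors. Ties follow any efficient rule, possibly random, that depends only on the user and the tied products.

**(3) Switching phase.** She later moves from product $i$ to product $j$ if $j$ has strictly more weight among her in-neighbors and $B_j/I_j>B_i/I_i$.

The *share* $\sigma_i(\mathbb S)$ is the expected number of users who finally hold product $i$; it is written $\sigma(S_i)$ in [6]. Let $\sigma(S)$ be the spread of $S$ in the Linear Threshold model, which is monotone and submodular [12]. Activation ignores products, so

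$$\sum_i\sigma_i(\mathbb S)=\sigma\Big(\bigcup_iS_i\Big),\qquad\text{and}\qquad \sigma_i(\mathbb S)=0\ \text{ if } S_i=\emptyset.\tag{2}$$

### 2.2 Problem Definition

For a share $x$, merchant $i$ pays $B_i(1+\gamma(x-I_i)/I_i)$. Here $\gamma=\gamma_p>0$ if $x<I_i$, and $\gamma=\gamma_r\ge0$ otherwise. With the *price* $b_i=\gamma_pB_i/I_i$, this payment equals $(1-\gamma_p)B_i+r_i(x)$, where

$$r_i(x)=b_i\big(\rho x+(1-\rho)\min\{x,I_i\}\big).$$

We drop the constant $(1-\gamma_p)B_i$. It does not depend on the allocation, and it is zero for the default $\gamma_p=1$ of [6].

**Definition 1. (HOST PROFIT MAXIMIZATION).** *An allocation has revenue $R(\mathbb S)=\sum_ir_i(\sigma_i(\mathbb S))$ and cost $C(\mathbb S)=\sum_ic(S_i)$. The goal is to maximize the profit $P(\mathbb S)=R(\mathbb S)-C(\mathbb S)$.*

We fix an optimal allocation $\mathbb S^o$, with revenue $R^o$ and cost $C^o$. We assume that it is nonempty, since otherwise there is nothing to approximate. Then $R^o\ge C^o>0$.

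**Definition 2. (Lottery).** *A lottery $\mathbb L$ is a distribution over allocations. Its shares $\sigma_i(\mathbb L)$ and its cost $C(\mathbb L)$ are the expected shares and cost. Its revenue is $R(\mathbb L)=\sum_ir_i(\sigma_i(\mathbb L))$, and $P(\mathbb L)=R(\mathbb L)-C(\mathbb L)$.*

A lottery describes, for example, a repeated campaign that is billed on average performance.

**Definition 3. (Pooled revenue).** $\Phi(X)=\max\{\sum_ir_i(x_i):\ x_i\ge0,\ \sum_ix_i=X\}$.

Each $r_i$, and hence $\Phi$, is concave, nondecreasing and zero at 0. Such a function $\varphi$ satisfies $\varphi(\lambda x)\ge\lambda\varphi(x)$ for $\lambda\in[0,1]$. Its composition with a monotone submodular function is monotone submodular. An allocation or lottery with total share $X$ has revenue at most $\Phi(X)$.

To evaluate $\Phi$, let $b_{\max}=\max_ib_i$. Fill the targets of the merchants with $b_i>\rho b_{\max}$ in decreasing order of price, and give the remainder to a merchant of price $b_{\max}$. So $\Phi$ is piecewise linear with at most $k$ breakpoints.

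### 2.3 Problem Characteristics

**Example 1.** *Take two disjoint out-stars with edge weights 1. The first has center $u$ and 1000 users, and the second has center $v$ and 2000 users. Let $c(u)=1$ and $c(v)=3$, and let each leaf cost $10^4$. Let $\gamma_p=1$, $\gamma_r=0.3$, $(B_1,I_1)=(4000,2000)$ and $(B_2,I_2)=(1000,1000)$.*

*Fill-Greedy repeatedly takes the (user, merchant) pair with the best ratio of marginal revenue to cost. It gives $u$ and then $v$ to merchant 1, for a profit of 4596. The optimum gives $v$ to merchant 1 and $u$ to merchant 2, so $R^o=5000$ and $C^o=4$. Bound (1) promises $4996-8\ln1250>4938$.*

The argument for (1) treats every pair of the optimum as still available to the algorithm. This fails once the user has gone to another merchant. The next theorem shows that a different algorithm cannot repair the bound.

**Theorem 1. (Inapproximability).** *Fix $k\ge2$, rational rates $\gamma_r\le\gamma_p$, and rationals $\mu,\eta>0$ with $\mu+\eta<1$. From a 3-CNF formula $\phi$, one can build in polynomial time an instance and a number $\Lambda>0$ with the following properties.*

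*(a) If $\phi$ is satisfiable, every optimal allocation has $|R^o-\Lambda|\le\eta\Lambda$ and $|C^o-\mu\Lambda|\le\eta\Lambda$.*

*(b) From any allocation with profit above $\max\{0,\kappa-\mu+\eta\}\Lambda$, a satisfying assignment of $\phi$ can be computed in polynomial time.*

*The graph is acyclic, has in-degrees at most 7, and has weights $w_{u,v}=1/\mathrm{indeg}(v)$. All merchants have the same contract.*

The proof is in Appendix A. One expensive seed supplies the activation, and cheap seeds decide which product is carried. The adoption rule then evaluates a circuit whose $k$ outputs agree unless the cheap seeds encode a satisfying assignment.

**Corollary 1.** *Fix $k\ge2$ and rational rates $\gamma_r\le\gamma_p$. Let $\psi(R,C)$ be continuous, with $\psi(\lambda R,\lambda C)=\lambda\psi(R,C)$ for $\lambda>0$. Suppose that $\psi(R,C)>\max\{0,\kappa R-C\}$ for some $R>C>0$. Then no polynomial-time algorithm always returns an allocation with profit at least $\psi(R^o,C^o)$, unless* **P** = **NP**. *No randomized one does so with probability $1/2$, unless* **NP** = **RP**.

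*Proof.* Choose a rational $\mu\in(0,1)$ with $\psi(1,\mu)>\max\{0,\kappa-\mu\}$. Choose $\eta$ so small that $\psi(R,C)>\max\{0,\kappa-\mu+\eta\}$ whenever $|R-1|\le\eta$ and $|C-\mu|\le\eta$. By Theorem 1, the algorithm would find a satisfying assignment of every satisfiable formula. □

For $\rho<1$ we have $\kappa<1$, so the corollary rules out (1). It also rules out the sampling version of (1) for $\epsilon<1-\kappa$. Replacing the factor $k$ by any other function of $k$ does not help.

The constant $\kappa$ is also what a single merchant can always recover.

**Lemma 1.** *For every $X>0$, $\max_ir_i(X)\ge\kappa\,\Phi(X)$.*

*Proof.* Let $\varphi(p)=p/(\rho+(1-\rho)p)$ for $p\in(0,1]$, and $\varphi(0)=0$. This function is concave. For $p>0$ and $a=\min\{pX,I_i\}$,

$$\frac{r_i(pX)}{r_i(X)}\le\frac{\rho pX+(1-\rho)a}{\rho X+(1-\rho)a}\le\varphi(p),$$

because the middle term is nondecreasing in $a$ and $a\le pX$. Let $x_i=p_iX$ attain $\Phi(X)$. Jensen's inequality gives

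$$\Phi(X)\le\max_ir_i(X)\sum_i\varphi(p_i)\le\max_ir_i(X)\cdot k\,\varphi(1/k)=\max_ir_i(X)/\kappa.\qquad\square$$

## 3 HOST PROFIT MAXIMIZATION

For $\epsilon\in[0,1)$, an *$\epsilon$-estimator* is a monotone submodular function $f$ with $(1-\epsilon)\sigma(S)\le f(S)\le\sigma(S)$ for all $S$. Our algorithms take such an $f$ as an oracle. The case $\epsilon=0$ is the exact oracle assumed in (1), and § 3.3 constructs an estimator for any $\epsilon>0$.

### 3.1 The Solo-Greedy Algorithm

**Revisiting ROI-Greedy.** Let $F$ be monotone submodular with $F(\emptyset)=0$. Its *greedy prefixes* are $\emptyset=T_0\subset T_1\subset\dots\subset T_n=V$, where each step adds the user with the largest ratio of marginal value to cost. Its *greedy curve* $g$ interpolates the points $(c(T_j),F(T_j))$ linearly and is constant beyond $c(V)$. The next lemma is the analysis of [11, 21], written for a random comparison set.

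**Lemma 2.** *Let $O$ be a random set with $Y=\mathbb E F(O)$ and $C=\mathbb Ec(O)>0$. Then $g(tC)\ge(1-e^{-t})Y$ for all $t\ge0$. Moreover, some prefix has $F(T_j)-c(T_j)\ge\Gamma(Y,C)$.*

*Proof.* Let $\lambda$ be the slope of $g$ between $c(T_{j-1})$ and $c(T_j)$. Submodularity and the greedy choice give $F(O)\le F(T_{j-1})+\lambda c(O)$. Taking expectations, $Y\le g(s)+Cg'(s)$ on this interval. The same holds for $s>c(V)$, where $g(s)=F(V)\ge Y$.

Hence $(Y-g(s))e^{s/C}$ is nonincreasing, which proves the first claim. The second follows because the piecewise linear function $g(s)-s$ is maximized at a prefix. □

**Algorithm 1** Solo-Greedy

1. For each merchant $i$, compute the greedy prefixes of $r_i\circ f$.
2. Among these, choose the merchant $i$ and prefix $T$ that maximize $r_i(f(T))-c(T)$.
3. **Return** the allocation that gives all of $T$ to merchant $i$.

**Theorem 2. (Approximation Guarantee for Fixed Allocations).** *If $\gamma_r\le\gamma_p$, Solo-Greedy returns an allocation with $P(\mathbb S)\ge\Gamma\big((1-\epsilon)\kappa R^o,\,C^o\big)$.*

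*Proof.* Let $O$ be the seed set of $\mathbb S^o$, and let $X=\sigma(O)$. By Lemma 1, some merchant has $r_i(f(O))\ge(1-\epsilon)r_i(X)\ge(1-\epsilon)\kappa R^o$. Apply Lemma 2 to $r_i\circ f$. By (2), giving a set $T$ to merchant $i$ earns $r_i(\sigma(T))-c(T)\ge r_i(f(T))-c(T)$. □

Theorems 1 and 2 match in two respects. First, $\kappa$ is the optimal coefficient of $R^o$. Second, Solo-Greedy finds a positive profit once $R^o/C^o>1/((1-\epsilon)\kappa)$, while doing so is **NP**-hard at ratios between 1 and $1/\kappa$. Without a bonus, we can also shrink the logarithmic gap between them.

**Theorem 3. (Approximation Guarantee without a Bonus).** *Let $\gamma_r=0$, $k\ge2$ and $0<\epsilon\le1/5$. A polynomial-time algorithm returns an allocation with nonnegative profit and*

$$P(\mathbb S)\ \ge\ (1-\epsilon)\frac{R^o}{k}-(1+\epsilon)C^o-\frac{C^o}{k}\ln\frac{R^o}{C^o}.$$

*If all prices are equal, then $P(\mathbb S)\ge\max\{0,\ R^o/k-(1+\epsilon)C^o\}$.*

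The proof is in Appendix B. The instances of Theorem 1 have equal prices, so the last bound is optimal up to $\epsilon$.

### 3.2 The Pool-Greedy Algorithm

Pool-Greedy treats all merchants as one customer with revenue function $\Phi$, and then divides the adopters by lot.

**Algorithm 2** Pool-Greedy

1. Compute the greedy curve $g$ of $f$.
2. Find $s^*\in[0,c(V)]$ that maximizes $\Phi(g(s))-s$. If $s^*=0$, **return** the empty allocation.
3. Let $T$ be the mixture of two consecutive prefixes with $\mathbb Ec(T)=s^*$ and $\mathbb Ef(T)=g(s^*)$.
4. Let $(x_1,\dots,x_k)$ attain $\Phi(g(s^*))$.
5. **Return** the lottery that draws $T$ and, independently, gives all of it to merchant $i$ with probability $x_i/g(s^*)$.

**Theorem 4. (Approximation Guarantee for Lotteries).** *Let $\gamma_r\le\gamma_p$, and let $\mathbb L$ be the output of Pool-Greedy. For every allocation or lottery $\mathbb O$ with total share $X$ and positive cost,*

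$$P(\mathbb L)\ \ge\ \max_{t\ge0}\Big\{(1-\epsilon)\,\Phi\big((1-e^{-t})X\big)-t\,C(\mathbb O)\Big\}\ \ge\ \Gamma\big((1-\epsilon)R(\mathbb O),\,C(\mathbb O)\big).\tag{3}$$

*In particular, for every $k$,*

$$P(\mathbb L)\ \ge\ (1-\epsilon)R^o-C^o-C^o\ln\frac{R^o}{C^o}.$$

*Proof.* If $s^*>0$, then (2) gives $\sigma_i(\mathbb L)=x_i\,\mathbb E\sigma(T)/g(s^*)\ge x_i$. So in all cases

$$P(\mathbb L)\ \ge\ \Phi(g(s^*))-s^*\ \ge\ \Phi(g(s))-s\qquad\text{for every }s\ge0.$$

Apply Lemma 2 to the seed set of $\mathbb O$. It gives $g(tC(\mathbb O))\ge(1-\epsilon)(1-e^{-t})X$. Taking $s=tC(\mathbb O)$ and using the concavity of $\Phi$ proves the first inequality in (3).

The second follows from $\Phi(yX)\ge y\,\Phi(X)\ge y\,R(\mathbb O)$ for $y\in[0,1]$. For the last claim, take $\mathbb O=\mathbb S^o$ and $t=\ln(R^o/C^o)$. □

The first bound in (3) can exceed even the single-merchant formula of [11]. For $\epsilon=0$ it is strictly larger whenever $R(\mathbb O)>C(\mathbb O)$ and $\Phi$ is not linear on $[0,X]$. In that case $\Phi(yX)>y\Phi(X)$ for all $y\in(0,1)$.

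**Remark 1.** Suppose instead that $\gamma_r>\gamma_p$, and let $\epsilon=0$. Each $r_i$ is now convex, so $\Phi=\max_ir_i$, and $\Phi(g(s))-s$ is maximized at a prefix. Pool-Greedy can therefore return a fixed allocation. The slopes of $r_i$ lie in $[b_i,\rho b_i]$, so $\Phi((1-e^{-t})X)\ge(1-\rho e^{-t})\Phi(X)$. Taking $t=\ln(\rho R^o/C^o)$ gives profit at least $R^o-C^o-C^o\ln(\rho R^o/C^o)$, again with no factor $k$.

### 3.3 Scalable Host Profit Maximization

A *reverse reachable (RR) set* is the set of users visited by the following walk. It starts at a uniformly random user and moves from $v$ to $u$ with probability $w_{u,v}$. It stops with the remaining probability, or when it revisits a user. An RR set meets $S$ with probability $\sigma(S)/n$ [3, 20].

Given a collection $\mathcal R$ of independent RR sets, let $f(S)$ be $n/(1+\epsilon/2)$ times the fraction of them that meet $S$.

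**Theorem 5. (Sample and Time Complexity).** *Let $\epsilon,\delta\in(0,1)$ and $|\mathcal R|=\lceil12n\epsilon^{-2}\ln(4n/\delta)\rceil$. Then $f$ is an $\epsilon$-estimator with probability at least $1-\delta$. With $\bar\sigma=\frac1n\sum_v\sigma(\{v\})$, Pool-Greedy runs in expected time*

$$O\big(m+k\log k+n\bar\sigma\,\epsilon^{-2}\log(n/\delta)\log n\big).$$

The proof is in Appendix C.

## 4 BLOCK ALLOCATION ALGORITHM

### 4.1 Motivation

In the hard instances, reassigning one seed can change the product of almost every user. We now show that fixed allocations come close to the lottery bound when this cannot happen.

Let $\Delta$ be the largest value of $\frac12\sum_i|\sigma_i(\mathbb S)-\sigma_i(\mathbb S')|$ over pairs of allocations that have the same seeds and differ in the merchant of one seed. It is at most the largest number of users reachable from a single user in $G$.

### 4.2 Search over Consecutive Blocks

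Order a seed set $T$ arbitrarily. A *block allocation* cuts this order into $k$ consecutive, possibly empty blocks and gives the $i$-th block to merchant $i$.

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [13]. It concerns closed subsets $A_1,\dots,A_k$ of the probability simplex on $[k]$. If every point $p$ lies in some $A_i$ with $p_i>0$, then the sets have a common point.

**Lemma 3.** *Let $T\neq\emptyset$, and let $x_i\ge0$ satisfy $\sum_ix_i=\sigma(T)$. Some lottery over block allocations of $T$ has shares exactly $x_1,\dots,x_k$. Any two allocations in its support differ in at most $k-1$ seeds.*

*Proof.* For $p$ in the simplex, put $z_0=0$ and $z_i=|T|(p_1+\dots+p_i)$. Draw $U$ uniformly from $[0,1)$. Give merchant $i$ the seeds in positions $j$ with $\lfloor z_{i-1}+U\rfloor<j\le\lfloor z_i+U\rfloor$. Let $y_i(p)$ be the share of merchant $i$ in this lottery.

Moving $z_i$ by $d$ changes its cut with probability at most $d$, so each $y_i$ is continuous. Hence the sets $A_i=\{p:y_i(p)\ge x_i\}$ are closed. By (2), $\sum_iy_i(p)=\sigma(T)$, and $y_i(p)=0$ whenever $p_i=0$. Therefore

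$$\sum_{i:\,p_i>0}y_i(p)=\sigma(T)\ge\sum_{i:\,p_i>0}x_i,$$

so $p\in A_i$ for some $i$ with $p_i>0$. The KKM lemma gives a point with $y_i(p)\ge x_i$ for all $i$. The two sides have equal sums, so equality holds throughout.

Finally, each of the $k-1$ inner cuts takes at most two consecutive values. Only the seeds lying between those values can change merchant. □

**Algorithm 3** Block-Split

1. Choose the greedy prefix $T$ of $\Phi\circ f$ that maximizes $\Phi(f(T))-c(T)$.
2. Estimate the shares of every block allocation of $T$ by simulation, to within $\zeta/(2k)$.
3. **Return** the block allocation with the largest estimated revenue.

**Theorem 6. (Approximation Guarantee of Block-Split).** *Let $\gamma_r\le\gamma_p$, $\zeta>0$ and $\delta\in(0,1)$. Given an $\epsilon$-estimator, Block-Split returns with probability at least $1-\delta$ a fixed allocation with*

$$P(\mathbb S)\ \ge\ (1-\epsilon)R^o-C^o-C^o\ln\frac{R^o}{C^o}-b_{\max}\big((k-1)\Delta+\zeta\big).$$

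*For constant $k$, its running time is polynomial in the input size, $1/\zeta$ and $\log(1/\delta)$.*

*Proof.* Lemma 2 applied to $\Phi\circ f$ gives

$$\Phi(\sigma(T))-c(T)\ \ge\ \Gamma((1-\epsilon)R^o,C^o)\ \ge\ \Gamma(R^o,C^o)-\epsilon R^o.$$

If $T=\emptyset$, we are done. Otherwise let $x$ attain $\Phi(\sigma(T))$, and let $\mathbb S'$ be any allocation in the support of the lottery from Lemma 3.

Every other allocation in the support is reached from $\mathbb S'$ by at most $k-1$ reassignments. Averaging over the lottery gives

$$\sum_i\max\{0,x_i-\sigma_i(\mathbb S')\}=\tfrac12\sum_i|x_i-\sigma_i(\mathbb S')|\le(k-1)\Delta.$$

Each $r_i$ is nondecreasing with slope at most $b_{\max}$. Hence $R(\mathbb S')\ge\Phi(\sigma(T))-(k-1)b_{\max}\Delta$. All revenue estimates are accurate to within $b_{\max}\zeta/2$, so Step 3 loses at most $b_{\max}\zeta$ more.

There are at most $(n+1)^{k-1}$ block allocations. A simulation lasts at most $nk$ steps, because each user activates once and switches at most $k-1$ times. By Hoeffding's inequality, $O(n^2k^2\zeta^{-2}(k\log n+\log(1/\delta)))$ simulations per allocation suffice. □

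Up to the errors $\epsilon$ and $\zeta$, Theorem 6 implies (1) whenever $b_{\max}\Delta\le C^o\ln(R^o/C^o)$. For $k\ge2$ it is stronger when this inequality is strict.

## 5 COMPARISON OF GUARANTEES

Let $\epsilon=0$, $k\ge2$ and $\tau=R^o/C^o$. Taking $t=\ln\tau$ in Theorem 2 gives profit at least $(\kappa\tau-\kappa-\ln\tau)C^o$. Two conclusions follow.

- Theorem 2 is at least as strong as (1) when $(1-\rho)(\tau-1)\le k\ln\tau$.
- Bound (1) exceeds the limit of Corollary 1 when $\tau\ge1/\kappa$ and $(1-\rho)\tau>\frac{k^2}{k-1}\ln\tau$.

Table 1 evaluates the formulas at the default parameters of [6]. It reports worst-case bounds and is not an experiment.

**Table 1: Profit bounds in units of $C^o$, for $k=5$, $\gamma_p=1$, $\gamma_r=0.3$**

| $R^o/C^o$ | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| Optimal fixed allocation | 4 | 9 | 19 | 49 | 99 |
| Bound (1), as stated in [6] | −4.05 | −2.51 | 4.02 | 29.44 | 75.97 |
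| Fixed allocation (Theorem 2) | 0.41 | 1.92 | 5.63 | 17.91 | 39.22 |
| Limit for fixed allocations (Corollary 1) | 1.20 | 3.40 | 7.80 | 21.00 | 43.00 |
| Lottery (Theorem 4) | 2.39 | 6.70 | 16.00 | 45.09 | 94.39 |

## 6 RELATED WORK

**Influence Maximization.** Kempe et al. [12] proved the submodularity of the spread, and RR sets come from [3, 20]. Borodin et al. [5] gave hardness results for competitive threshold models.

Our reduction uses three known devices. Chistikov et al. [7] simulate Boolean circuits by majority diffusion. Our gate is the dual discriminator of universal algebra [9]. Encoding satisfiability as the inequivalence of two monotone formulas is also standard; see [16].

**Viral Marketing.** Choosing the seeds first and dividing them afterwards goes back to Lu et al. [15]. Borodin et al. [4] call the first property in (2) mechanism indifference, and they allocate greedy seeds at random to obtain truthful mechanisms. Lotteries over seed sets are used for fairness in [2], and budgets met on average over campaigns appear in [14]. Revenue maximization with paid seeds is studied in [1, 10], where campaigns spread independently. Lemma 3 follows the topological approach to fair division [17].

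**Profit Maximization.** Jin et al. [11] introduced the bound $\Gamma$ for a monotone submodular function minus a linear cost, and showed that it is tight for general functions of this kind. Under a matroid constraint, which can express the disjointness of seed sets, [8, 19] achieve a $1-1/e$ fraction of the revenue minus the full cost. These results require the revenue to be submodular in the (user, merchant) pairs. Ours make no such assumption.

## 7 CONCLUSION

For $\gamma_r\le\gamma_p$, we have replaced the guarantee of Fill-Greedy with bounds that identify the role of the number of merchants. For fixed allocations, the best coefficient of the optimal revenue is $\rho+(1-\rho)/k$ unless **P** = **NP**. For lotteries, the number of merchants has no effect on the guarantee. For constant $k$, fixed allocations approach the lottery bound when no single seed moves many adoptions.

Two questions remain open. Outside the case of no bonus and equal prices, a logarithmic term separates our upper and lower bounds for fixed allocations. We also do not know whether Theorem 6 can be achieved in time polynomial in $k$.

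## APPENDIX

## A PROOF OF THEOREM 1

**The circuit.** Signals take values in $[k]$. The only gate is

$$D(x;y,z)=\begin{cases}y&\text{if }y=z,\\ x&\text{otherwise.}\end{cases}$$

This is the unique winner of a plurality vote in which $x,y,z$ have weights $3,2,2$.

**Lemma 4.** *From $\phi$ one can build in polynomial time a circuit of $D$-gates with outputs $o_1,\dots,o_k$ and the following properties. If $\phi$ is satisfiable, some input gives $o_i=i$ for all $i$. From any input on which the outputs are not all equal, a satisfying assignment can be computed in polynomial time.*

*Proof.* The inputs are $a_1,\dots,a_k$ and one input $e_\ell$ for each literal $\ell$. Put $\hat e_\ell=D(a_1;a_2,e_\ell)$, which lies in $\{a_1,a_2\}$.

If $a_1\ne a_2$, read $a_1$ as false and $a_2$ as true. On these two values, $D(a_1;\cdot,\cdot)$ is AND and $D(a_2;\cdot,\cdot)$ is OR. Using these gates, build

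$$Y=\bigvee_{\text{variables }x}(\hat e_x\wedge\hat e_{\neg x}),\qquad Z=Y\vee\bigwedge_{\text{clauses }Q}\ \bigvee_{\ell\in Q}\hat e_\ell .$$

If $a_1=a_2$, all these gates output $a_1$, so $Y=Z$. Hence $Y\ne Z$ implies that $a_1\ne a_2$, that $Y$ is false, and that $Z$ is true. The true literals are then consistent and meet every clause, so they give a satisfying assignment.

For signals $H_2,\dots,H_k$, define $\Psi(H_2,\dots,H_k)=u_k$ by

$$u_1=a_1,\qquad u_j=D\big(u_{j-1};\,a_j,\,D(a_j;a_1,H_j)\big)\quad(2\le j\le k).$$

Let $o_i$ be a copy of $\Psi$ with $H_j=Z$ if $j=i$, and $H_j=Y$ otherwise. If $Y=Z$, all outputs are equal. This proves the second property.

Now let $\phi$ be satisfiable. Set $a_i=i$. Set $e_\ell=2$ for the true literals of a satisfying assignment, and $e_\ell=1$ for the others. Then $Y=1$ and $Z=2$. If $H_j=1$, the inner gate outputs 1 and $u_j=u_{j-1}$. If $H_j=2$, it outputs $j$ and $u_j=j$. Thus $o_i=i$ for every $i$. □

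**The network.** Let $q$ be the number of circuit inputs. Choose $K=O(\log(q/\eta))$ so that $p:=q(2/3)^K\le\eta/(4q)$. We first build an acyclic multigraph.

1. Create a *source* $s_0$, and a source $s_a$ for each circuit input $a$.
2. For each input $a$, create a chain $z_{a,1},\dots,z_{a,K}$, and write $z_{a,0}=s_a$. For $j\ge1$, user $z_{a,j}$ has two edges from $z_{a,j-1}$ and one from $s_0$. User $z_{a,K}$ represents the input $a$.
3. Create a user for each gate $D(x;y,z)$. It has three edges from $x$, two from $y$, and two from $z$.

Give each user a *level* equal to twice the length of the longest path reaching it. Subdivide every edge by new users of in-degree 1, so that all edges join consecutive levels. Each edge is subdivided at least once, so the graph becomes simple.

Let $M$ be the number of users so far, and put

$$N=\lceil4qM/\eta\rceil,\qquad\Lambda=kN,\qquad\xi=\eta/(2q).$$

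Attach $N$ *leaves* to each output gate, each with a single in-edge from that gate. Set $w_{u,v}=1/\mathrm{indeg}(v)$. The size is polynomial, and

$$M+p\Lambda\le\xi\Lambda.\tag{4}$$

**Contracts and costs.** Every merchant has $I_i=N$ and $B_i=N/\gamma_p$. Hence $b_i=1$, $r_i(x)\le x$ and $r_i(\Lambda)=\kappa\Lambda$. No user ever switches, since all ratios $B_i/I_i$ are equal.

Let $c(s_0)=\mu\Lambda$ and $c(s_a)=\xi\Lambda$, and let every other user cost $2\Lambda$. Revenue never exceeds the number of users, which is $\Lambda+M\le(1+\eta)\Lambda<2\Lambda$. So seeding a non-source gives negative profit, and we consider only allocations that seed sources.

For these allocations, a user at level $t$ can become active only at time $t$. By then, all her in-neighbors that ever become active are active. A subdividing user or a leaf simply copies her in-neighbor.

**Case 1: $s_0$ is not seeded.** Each chain user passes activation on with probability $2/3$. With probability at least $1-p$, no $z_{a,K}$ becomes active, and then no leaf does. By (4), the revenue is at most $\xi\Lambda$. A nonempty allocation costs at least $\xi\Lambda$, so the profit is at most 0.

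**Case 2: $s_0$ is seeded with product $i_0$.** Define the *induced input* by giving $a$ the product of $s_a$ if $s_a$ is seeded, and $i_0$ otherwise.

If $s_a$ is seeded, every user of its chain has all her in-neighbors active. She surely becomes active, and she takes the product of $s_a$, which has at least two of the three votes.

If $s_a$ is not seeded, only product $i_0$ can enter its chain. A chain user becomes active with probability $1/3$ if her predecessor is inactive, and surely otherwise. So $z_{a,K}$ is active with probability $1-(2/3)^K$.

Thus, with probability at least $1-p$, every $z_{a,K}$ is active and holds its induced value. If all sources are seeded, this has probability 1. On this event every gate user becomes active and computes $D$ without a tie. The leaves of each output then hold the value of that output on the induced input.

**Proof of (b).** An allocation with positive profit falls under Case 2. Suppose that all outputs equal some $i^*$ on its induced input. By (4), the other merchants together have share at most $M+p\Lambda\le\xi\Lambda$. Merchant $i^*$ pays at most $r_{i^*}(\Lambda+M)\le\kappa\Lambda+\xi\Lambda$. The cost is at least $\mu\Lambda$, so

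$$P\le(\kappa+2\xi-\mu)\Lambda\le(\kappa-\mu+\eta)\Lambda.$$

A larger positive profit therefore forces unequal outputs, and Lemma 4 yields a satisfying assignment.

**Proof of (a).** Seed $s_0$ arbitrarily, and seed the other sources with the input from Lemma 4 that gives $o_i=i$. Every merchant then has share at least $N$, so the revenue is at least $\Lambda$. The cost is $(\mu+q\xi)\Lambda\le(\mu+\eta)\Lambda$. Hence the optimal profit is at least $(1-\mu-\eta)\Lambda>0$.

Every optimal allocation therefore falls under Case 2, and $\mu\Lambda\le C^o\le(\mu+\eta)\Lambda$. Adding the lower bounds on profit and cost gives $R^o\ge(1-\eta)\Lambda$. Finally, $R^o\le\Lambda+M\le(1+\eta)\Lambda$. □

## B PROOF OF THEOREM 3

Sviridenko's algorithm [18] maximizes a monotone submodular function under a knapsack constraint, within a factor $1-1/e$ and in polynomial time. Run it on $f$ for every budget of the form $(1+\epsilon)^j\min_vc(v)$, $j\ge0$, up to $(1+\epsilon)c(V)$.

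The candidate sets are its outputs and the prefixes examined by Solo-Greedy, including $\emptyset$. Let $W_i$ be the largest value of $r_i(f(T))-c(T)$ over the candidates. Return the best pair of a merchant and a set. Its profit is at least $\max_iW_i\ge0$.

Let $x_i=\sigma_i(\mathbb S^o)$ and $X=\sum_ix_i$. Some budget lies in $[C^o,(1+\epsilon)C^o]$. Its output $T$ satisfies

$$c(T)\le(1+\epsilon)C^o,\qquad f(T)\ge(1-1/e)(1-\epsilon)X\ge X/2.$$

Every merchant with $x_i\le X/2$ therefore has $W_i\ge r_i(x_i)-(1+\epsilon)C^o$.

At most one merchant has $x_i>X/2$. For that merchant, apply Lemma 2 to $r_i\circ f$ with $t=\ln(R^o/C^o)$. Since $r_i(x_i)\le R^o$,

$$W_i\ \ge\ (1-\epsilon)\Big(1-\frac{C^o}{R^o}\Big)r_i(x_i)-C^o\ln\frac{R^o}{C^o}\ \ge\ (1-\epsilon)r_i(x_i)-C^o-C^o\ln\frac{R^o}{C^o}.$$

Averaging the $k$ bounds proves the first claim.

Now let all prices equal $b$, and put $d_i=\min\{x_i,I_i\}$. Then $R^o=b\sum_id_i$ and $\sum_id_i\le X$. Let $i$ maximize $d_i$. Since $k\ge2$, both $d_i$ and $X/2$ are at least $\frac1k\sum_jd_j$. Hence

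$$r_i(f(T))\ge b\min\{X/2,d_i\}\ge R^o/k,$$

and so $W_i\ge R^o/k-(1+\epsilon)C^o$. □

## C PROOF OF THEOREM 5

The function $f$ is a scaled coverage function, so it is monotone and submodular.

Fix a set $S$ of size $j\ge1$. Since $\sigma(S)\ge j$, the number of RR sets that meet $S$ has mean at least $j|\mathcal R|/n$. By the Chernoff bound, its relative error exceeds $\epsilon/2$ with probability at most

$$2\exp\Big(-\frac{\epsilon^2j|\mathcal R|}{12n}\Big)\le2\Big(\frac{\delta}{4n}\Big)^j.$$

There are at most $n^j$ sets of size $j$. The total failure probability is thus at most $2\sum_{j\ge1}(\delta/4)^j\le\delta$. Outside this event, every $S$ satisfies

$$(1-\epsilon)\sigma(S)\le\frac{1-\epsilon/2}{1+\epsilon/2}\,\sigma(S)\le f(S)\le\sigma(S).$$

An RR set contains $v$ with probability $\sigma(\{v\})/n$, so its expected size is $\bar\sigma$. After $O(n+m)$ preprocessing with alias tables, each step of a walk takes constant time.

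To compute the greedy curve, keep the ratios of uncovered RR sets to cost in a heap. Each membership of a user in an RR set causes at most one update. This takes expected time $O((n+|\mathcal R|\bar\sigma)\log n)$.

Building $\Phi$ takes $O(k\log k)$ time. The function $\Phi(g(s))-s$ is piecewise linear with $O(n+k)$ breakpoints, so one scan finds its maximum. Adding these terms gives the stated bound. □
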